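\documentclass[11pt,letterpaper]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{thm}[theorem]{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Multi Envy, Certificates, and Lost Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An allocation/pricing is \textit{multi envy free} if no agent prefers the union of some allocated bundles at the sum of their prices. Fiat and Wingarten, who introduced this condition, showed that checking it is coNP-hard. We ask how much revenue a seller must give up if she has to \textit{prove} that it holds.

Consider $m$ single minded agents and $n$ items in unlimited supply. There is always an allocation/pricing whose proof can be checked in polynomial time and whose revenue is within a factor $\ln\ln n+O(1)$ of the multi envy free optimum. The same holds if every item has at least $6\ln(2n)$ copies.

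Our main result is a matching conditional lower bound for all proof systems. With polynomial time checking, a factor of $(1-\epsilon)\ln\ln n$ would put coNP in nondeterministic time $N^{O(\log\log N)}$, and a constant factor would give $\mathrm{NP}=\mathrm{coNP}$.

Constant factors can be bought with time. For unlimited supply, a factor of $k+1$ is possible with checking time $m^{O(m^{1/k})}$, up to a polynomial factor. The inner exponent must be of order $1/k$ unless unsatisfiability can be decided in nondeterministic subexponential time.
\end{abstract}

\section{Introduction}

A seller offers $n$ items to $m$ single minded agents. Agent $i$ wants a nonempty bundle $S_i$ and has a publicly known valuation $v_i\ge0$ for it. Supply is unlimited unless we say otherwise. An \textit{allocation/pricing} $(W,p)$ consists of a set $W$ of winners and a price $0\le p_i\le v_i$ for each winner, who receives $S_i$. Its revenue is $\sum_{i\in W}p_i$.

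Put $b_i=p_i$ if $i$ wins and $b_i=v_i$ if $i$ loses. Agent $i$ would be strictly better off if she could obtain $S_i$ for less than $b_i$.

\begin{defn}[Fiat and Wingarten \cite{FW}]
An allocation/pricing is multi envy free if $b_i\le\sum_{j\in C}p_j$ for every agent $i$ and every $C\subseteq W$ with $S_i\subseteq\bigcup_{j\in C}S_j$.
\end{defn}

Let $\OPT$ be the largest revenue of a multi envy free allocation/pricing.

Ordinary envy freeness can be checked by comparing agents in pairs. Checking multi envy freeness is coNP-hard \cite{FW}. Thus even a seller with unbounded computing power may be unable to convince the agents, or an auditor, that her prices are fair. She can, however, choose other prices for which she has a proof. We let her use any kind of proof.

\begin{defn}
A verifier is a deterministic algorithm that reads an instance, an allocation/pricing and a string called the certificate, and accepts only if the allocation/pricing is multi envy free. Its running time is measured in terms of the length of the instance.
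\end{defn}

\begin{defn}
A verifier has loss $\alpha$ if every instance with sufficiently many items has an allocation/pricing of revenue at least $\OPT/\alpha$ that is accepted with some certificate. Here $\alpha$ may depend on $n$.
\end{defn}

A single price for all bundles needs no proof, and neither do item prices, but both lose a logarithmic factor. The coNP-hardness of checking a given allocation/pricing does not by itself force any loss, since another one with the same revenue may be easy to check. Our question is: \textit{what is the smallest loss of a polynomial time verifier?}

\section{Our Results}

The answer is $(1+o(1))\ln\ln n$, provided that $\mathrm{coNP}\not\subseteq\NTIME(N^{O(\log\log N)})$. Table~\ref{tab} lists the bounds, where $H_n$ is the $n$th harmonic number.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Verifier & Achievable loss & Impossible loss & Assumption\\
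\hline
Fractional covers & $1+\ln H_n$ & $(1-\epsilon)\ln\ln n$ & none\\
\hline
Any polynomial & $1+\ln H_n$ & any constant & $\mathrm{NP}\ne\mathrm{coNP}$\\
time verifier & & $(1-\epsilon)\ln\ln n$ & $\mathrm{coNP}\not\subseteq\NTIME(N^{O(\log\log N)})$\\
\hline
\end{tabular}
\caption{Loss of verifiers (single minded agents, $n$ items, unlimited supply).}
\label{tab}
\end{table}

\begin{enumerate}
\item Forbidding envy of \textit{fractional} combinations of bundles gives a polynomial time verifier with loss $1+\ln H_n$ (Theorem~\ref{thm:upper}). For limited supply with at least $6\ln(2n)$ copies of each item, the loss is $5+\ln H_n$ (Theorem~\ref{thm:limited}). The leading term is tight for this verifier (Theorem~\ref{thm:gap}).
\item Under the assumption above, no polynomial time verifier improves the leading term (Theorem~\ref{thm:main}). This is our main result. It holds even if the verifier only has to do well on instances where $\OPT$ equals the sum of all valuations.
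\item For unlimited supply, loss $k+1$ is possible in time $m^{O(m^{1/k})}$, up to a polynomial factor (Theorem~\ref{thm:subexp}). If unsatisfiability has no subexponential nondeterministic algorithms, then loss $k$ requires time $2^{m^{\Omega(1/k)}}$ (Theorem~\ref{thm:main}).
\end{enumerate}

The upper bounds concern the work of the verifier. We do not claim that the seller can find her prices in polynomial time. We leave open the loss for limited supply when some items have fewer than $6\ln(2n)$ copies.

\section{Related Work}

Guruswami et al.~\cite{Gur} show that item prices collect an $\Omega(1/(\log m+\log n))$ fraction of the sum of the valuations. Fiat and Wingarten \cite{FW} prove that multi envy freeness is coNP-hard to check and that its optimal revenue is APX-hard. They point out, citing \cite{BBM}, that a logarithmic approximation is nevertheless available from a single price. Br\^anzei and Procaccia \cite{BP} study verifiability for a different property of mechanisms, truthfulness.

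\medskip
\noindent{\bf Arbitrage-Free and Buy-Many Pricing}

Multi envy free prices are monotone and subadditive. Such prices have since been studied under the names arbitrage-free and buy-many. Chawla, Deep, Koutris and Teng \cite{CDKT} consider XOS pricings, which are maxima of item pricings. They show that the maximum of a constant number of item pricings can lose a factor $\Omega(\log m)$, and ask whether a larger but still small number does better. Theorems~\ref{thm:upper} and~\ref{thm:gap} settle the case of $m$ or more item pricings: the worst-case loss is $(1+o(1))\ln\ln n$ in terms of $n$, and is still $\Omega(\log m)$ in terms of $m$. Wu et al.~\cite{Wu} give hardness results for a more general data pricing problem, and a logarithmic approximation in a setting where arbitrage can be detected efficiently.

Chawla, Teng and Tzamos \cite{CTT} show that item pricing loses $O(\log n)$ against buy-many mechanisms, and that pricings described by $2^{o(n^{1/6})}$ bits can lose $\Omega(\log n)$. This is the closest lower bound to ours. It measures descriptions in terms of $n$ alone. In our setting the verifier has time to read a price for every agent, so description length is no obstacle.

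They also show that a random scaling turns a pointwise $c$-approximation of a pricing into an $O(\log c)$-approximation of its revenue. Theorem~\ref{thm:upper} is a short combination of this idea with the known logarithmic approximation of subadditive functions by XOS functions \cite{Dob,BR}. Theorem~\ref{thm:limited} adds the dual prices of a capacitated welfare program, following Cheung and Swamy \cite{CS}. The new construction is the reduction in Section~\ref{sec:hard}.

\section{Notation and Definitions}

An instance lists its agents and bundles explicitly, with rational valuations. We write $\SW=\sum_iv_i$ for the social welfare and $d\le n$ for the largest bundle size. We put $[r]=\{1,\dots,r\}$, and $y(S)=\sum_{e\in S}y_e$ for a vector $y$. With limited supply, at most $c_e$ winners may receive item $e$.

We use three published results. The first is the integrality gap of set cover, stated for the dual program.

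\begin{fact}[Lov\'asz \cite{Lov}, Chv\'atal \cite{Chv}]\label{f:cover}
Suppose that a family of subsets of $S$, each of size at most $d$ and with a nonnegative cost, covers $S$. Let $\tau$ be the least cost of a cover. Then there is $y\in\mathbb{R}_{\ge0}^S$ such that $y(S)\ge\tau/H_d$ and $y(T)$ is at most the cost of $T$ for every $T$ in the family.
\end{fact}

The second is the tight hardness of set cover, in the gap form in which it is proved.

\begin{fact}[Dinur and Steurer \cite{DS}, building on \cite{Fei,Mos}]\label{f:hard}
For every $\delta>0$ there is a polynomial time algorithm that maps a 3CNF formula $\varphi$ of length $N$ to a set $U$ with $|U|\ge N$, subsets $A_1,\dots,A_s$ of $U$ and an integer $1\le K\le s$, with the following properties. If $\varphi$ is satisfiable, then at most $K$ of the subsets suffice to cover $U$. Otherwise every cover uses more than $(1-\delta)K\ln|U|$ subsets.
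\end{fact}

\begin{fact}[Weil \cite{Weil}]\label{f:weil}
If $q$ is prime and $P$ is a polynomial over $\F_q$ of degree $r$ with $1\le r<q$, then $\bigl|\sum_{\alpha\in\F_q}\exp(2\pi\sqrt{-1}\,P(\alpha)/q)\bigr|\le(r-1)\sqrt q$.
\end{fact}

\subsection{Fractional Multi Envy for Single Minded Agents}

\begin{defn}
An allocation/pricing is fractionally multi envy free if every agent $i$ has a vector $y^i\in\mathbb{R}^n_{\ge0}$ such that $y^i(S_i)\ge b_i$ and $y^i(S_j)\le p_j$ for all $j\in W$.
\end{defn}

By linear programming duality, this says that no fractional cover of $S_i$ by winning bundles costs less than $b_i$.

\begin{observation}\label{o:verify}
A fractionally multi envy free allocation/pricing is multi envy free. There is a polynomial time verifier that, on every instance, accepts one of largest revenue.
\end{observation}
\begin{proof}
If the bundles of $C\subseteq W$ cover $S_i$, then $b_i\le y^i(S_i)\le\sum_{j\in C}y^i(S_j)\le\sum_{j\in C}p_j$. The vectors $y^i$ serve as the certificate. For fixed $W$, maximizing revenue is a linear program in $p$ and these vectors, so it has an optimal solution of polynomial length. \qed
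\end{proof}

A set function $f$ \textit{supports} $(W,p)$ if $p_i=f(S_i)$ for all winners and $v_i\le f(S_i)$ for all losers. It is \textit{XOS} if it is the maximum of finitely many functions $S\mapsto y(S)$ with $y\ge0$.

\begin{observation}\label{o:xos}
An allocation/pricing is fractionally multi envy free if and only if some XOS function supports it.
\end{observation}
\begin{proof}
Given the vectors, take $f(S)=\max_iy^i(S)$. Given $f$, let $y^i$ attain the maximum at $S_i$. \qed
\end{proof}

\section{Revenue Gaps Between Fractional and Integral Multi Envy}

This section proves the first line of Table~\ref{tab}. By Observation~\ref{o:verify}, its upper bounds are also bounds on the loss of a polynomial time verifier.

\begin{thm}\label{thm:upper}
For single minded agents and unlimited supply, some fractionally multi envy free allocation/pricing has revenue at least $\OPT/(1+\ln H_d)$.
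\end{thm}
\begin{proof}
Let $(W^*,p^*)$ be an optimal multi envy free allocation/pricing. Define
\[
Q=\{y\in[0,\max_iv_i]^n:\ y(S_j)\le p^*_j\text{ for all }j\in W^*\},\qquad f(S)=\max_{y\in Q}y(S).
\]
As $Q$ is a polytope, $f$ is XOS. For $i\in W^*$, the cheapest cover of $S_i$ by the sets $S_j\cap S_i$ with costs $p^*_j$, $j\in W^*$, costs exactly $p_i^*$. The vector given by Fact~\ref{f:cover}, extended by zeros, lies in $Q$. Hence
\[
f(S_i)\le p_i^*\le H_d\,f(S_i)\qquad(i\in W^*).
\]
Put $\Phi=1+\ln H_d$. Draw $\lambda$ from the distribution with an atom of mass $1/\Phi$ at $1$ and density $1/(\Phi\lambda)$ on $(1,H_d]$. Serve every agent with $\lambda f(S_i)\le v_i$ at price $\lambda f(S_i)$. By Observation~\ref{o:xos} the result is fractionally multi envy free.

Consider $i\in W^*$ with $p_i^*>0$, and put $r=p_i^*/f(S_i)\in[1,H_d]$. This agent wins whenever $\lambda\le r$, so her expected payment is at least
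\[
\frac{f(S_i)}{\Phi}\Bigl(1+\int_1^r d\lambda\Bigr)=\frac{p_i^*}{\Phi}.
\]
Some value of $\lambda$ therefore gives revenue at least $\OPT/\Phi$. \qed
\end{proof}

With limited supply, lowering prices may attract more agents than can be served. Dual prices prevent this.

\begin{thm}\label{thm:limited}
For single minded agents and integer capacities $c_e\ge6\ln(2n)$, some fractionally multi envy free allocation/pricing respects the capacities and has revenue at least $\OPT/(5+\ln H_d)$.
\end{thm}
\begin{proof}
Let $x\in[0,1]^m$ maximize $\sum_iv_ix_i$ subject to $\sum_{i:\,e\in S_i}x_i\le c_e/2$ for all $e$. Let $y$ be an optimal dual vector for these constraints, and put $Y=\sum_ec_ey_e$ and $F=\{i:v_i>y(S_i)\}$. By complementary slackness, $x_i=1$ for $i\in F$, we have $y(S_i)\le v_i$ whenever $x_i>0$, and $\sum_ix_iy(S_i)=Y/2$. In particular all of $F$ can be served at once. We construct two solutions.

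For the first, select each agent $i$ independently with probability $x_i$ and charge her $y(S_i)$. All losers lie outside $F$, so $y$ supports the result. Fix an agent $i$. By the Chernoff bound, the other selected agents use $c_e$ or more copies of $e$ with probability at most $\exp(-c_e/6)\le1/(2n)$. So, conditioned on selecting $i$, all capacities are respected with probability at least $1/2$. It follows that some feasible selection has revenue at least $Y/4$.

For the second, define $f$, $\Phi$ and $\lambda$ from an optimal $(W^*,p^*)$ as in Theorem~\ref{thm:upper}. Serve the agents of $F$ with $\lambda f(S_i)\le v_i$ at price $\max\{y(S_i),\lambda f(S_i)\}$. This is feasible and is supported by the XOS function $\max\{y,\lambda f\}$. As before, its expected revenue is at least $\sum_{i\in W^*\cap F}p_i^*/\Phi$.

Finally, $\sum_{i\in W^*\setminus F}p_i^*\le\sum_{i\in W^*}y(S_i)\le Y$. Thus $\OPT$ is at most $4+\Phi$ times the best revenue obtained. \qed
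\end{proof}

Fiat and Wingarten separate envy from multi envy with an instance in which every item is missing from one bundle. In the next example every item is missing from $R$ bundles.

\begin{thm}\label{thm:gap}
There are unlimited supply instances, with $n,m\to\infty$, in which $\OPT$ exceeds the largest fractionally multi envy free revenue by a factor of at least $(1-o(1))\ln\ln n$ and at least $(\frac14-o(1))\ln m$.
\end{thm}
\begin{proof}
Let $R\ge2$. Take $m=R^4$ agents, of whom $R^3$ have valuation $1/r$ for each $r\in[R]$. The items are the $R$-element subsets of $[m]$, and $S_i$ consists of those that omit $i$.

Any $R$ or fewer agents other than $i$ lie together in an item of $S_i$, and none of their bundles contains that item. So a cover of $S_i$ by other agents uses more than $R$ of them, and their valuations sum to more than $1$. Charging everyone her valuation is therefore multi envy free, and $\OPT=R^3H_R$.

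Now take a fractionally multi envy free allocation/pricing. If it has fewer than $R^2$ winners, its revenue is below $R^2$. Otherwise let $C$ consist of $R^2$ winners with the lowest prices, and let $t$ be the largest price in $C$. Every item lies in at least $R^2-R$ bundles of $C$. Hence each winner $i$ satisfies
\[
(R^2-R)\,p_i\le\sum_{j\in C}y^i(S_j)\le R^2t.
\]
If $t=0$ the revenue is zero. If $t>0$, the winners outside $C$ have valuation at least $t$, so there are at most $R^3/t$ of them. In all cases the revenue is at most $R^2+R^4/(R-1)\le R^3(1+3/R)$.

The ratio is thus at least $(1-o(1))\ln R$. To finish, note that $\ln m=4\ln R$ and that $n\le R^{4R}$ gives $\ln\ln n\le(1+o(1))\ln R$. \qed
\end{proof}

This example has a short proof of multi envy freeness, namely the one just given. It therefore says nothing about other verifiers.

\section{Subexponential time verification (unlimited supply, constant loss)}

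\begin{thm}\label{thm:subexp}
For single minded agents, unlimited supply and every integer $k\ge1$, there is a verifier with loss $k+1$ whose running time is $m^{O(m^{1/k})}$ times a polynomial in the length of the instance.
\end{thm}
\begin{proof}
Put $\rho=\lceil m^{1/k}\rceil$. A certificate consists of a cap $c\ge0$ and a menu of at most $m$ bundles with prices in $[c/\rho,c]$. Let $f(S)$ be the minimum of $c$ and the least price of a cover of $S$ from the menu. If sets $T_1,\dots,T_r$ cover $S$, then $f(S)\le\sum_jf(T_j)$: either some term equals $c$, or the covers of the $T_j$ can be combined. Hence every allocation/pricing supported by $f$ is multi envy free. The verifier checks that $f$ supports the given one. To evaluate $f$ it only needs to try covers with at most $\rho$ menu entries.

Let $(W^*,p^*)$ be optimal, with largest price $P$. We may assume that $p^*$ has polynomial length, since for fixed $W^*$ it solves a linear program in at most $m$ variables with coefficients $0,\pm1$. For $0\le t<k$, take the cap $P/\rho^t$ and the menu formed by the winners whose prices lie in $[P/\rho^{t+1},P/\rho^t]$. Multi envy freeness gives $f(S_j)=p_j^*$ for these winners. Serving all agents with $f(S_i)\le v_i$ thus collects at least their total payment.

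The winners in none of the $k$ menus pay less than $P/m$ each. Together they pay at most $P$, which is at most the total for the menu with $t=0$. So one of the menus collects at least $\OPT/(k+1)$. \qed
\end{proof}

\section{Hardness of certifying multi envy freeness}\label{sec:hard}

\begin{thm}\label{thm:main}
The following hold for single minded agents and unlimited supply.
\begin{enumerate}
\item Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial time verifier has constant loss.
\item Unless $\mathrm{coNP}\subseteq\NTIME(N^{O(\log\log N)})$, no polynomial time verifier has loss $(1-\epsilon)\ln\ln n$, for any fixed $0<\epsilon<1$.
\item Suppose that 3CNF unsatisfiability is not in $\NTIME(2^{N^\beta})$ for some $\beta>0$. Then there is $\eta>0$ such that, for every integer $k\ge2$, no verifier with loss $k$ runs in time $2^{m^{\eta/k}}$ times a polynomial in the length of the instance.
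\end{enumerate}
\end{thm}

All three statements come from one reduction.

\begin{lem}\label{l:reduction}
For every rational $0<\epsilon\le1/2$ there are a constant $C_0$ and a deterministic algorithm with the following property. Given a 3CNF formula $\varphi$ of sufficiently large length $N$ and an integer $2\le k\le(1-\epsilon)\ln\ln N$, it outputs in time $N^{C_0k}$ an instance with $n\ge N$ items such that
\begin{itemize}
\item if $\varphi$ is unsatisfiable, then $\OPT=\SW$;
\item if $\varphi$ is satisfiable, then $\OPT<\SW/k$.
\end{itemize}
\end{lem}

A single copy of a set cover instance would not do, because the seller could turn away the agents who form the small cover. We therefore arrange the agents in $D$ levels of equal welfare. Valuations vary by a factor $R$ within a level and grow by a factor $K$ from one level to the next.

If $\varphi$ is satisfiable, then \textit{every} dense set of winners on one level cheaply covers almost all bundles on \textit{every} higher level. The gain of $\ln R$ from price discrimination can then be collected only once in total. If $\varphi$ is unsatisfiable, covers cost $R$ times more, and the gain can be collected on each level. The two revenues are proportional to about $D+\ln R$ and $D\ln R$, and $R$ can be almost $\ln N$.

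\subsection{Construction of the Instance}

Fix $0<\delta<1/3$ and integers $D,R\ge2$, to be chosen in Section~\ref{sec:param}. Apply Fact~\ref{f:hard} to obtain $U$, $A_1,\dots,A_s$ and $K$. We call the elements of $[s]$ \textit{labels}. Put $\gamma=1/(DR)$, and let $q$ be the least prime above $\max\{s,\,4KD^2/\gamma^2\}$.

Let $V=\F_q^{2D}$, with unit vectors $\mathbf e_1,\dots,\mathbf e_{2D}$. The \textit{density} of $X\subseteq V$ is $|X|/|V|$. Put $g(\alpha)=(\alpha,\alpha^2,\dots,\alpha^{2D})$. For $2\le h\le D$, a label $a$ and $x\in V$, define
\[
\Gamma_{h,a}(x)=\{x+g(\alpha)+a\,\mathbf e_{D+h}:\ \alpha\in\F_q\}.
\]
For $j\le h$, a \textit{route} from $(h,x)$ to $(j,y)$ consists of points $x=x_h,x_{h-1},\dots,x_j=y$ and labels $a_h,\dots,a_{j+1}$ such that $x_{\ell-1}\in\Gamma_{\ell,a_\ell}(x_\ell)$ for $j<\ell\le h$. It \textit{admits} a tuple $u=(u_h,\dots,u_2)\in U^{h-1}$ if $u_\ell\in A_{a_\ell}$ for $j<\ell\le h$. A route with no steps admits every tuple.

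A \textit{type} is a triple $(h,i,x)\in[D]\times[R]\times V$, and $h$ is its \textit{level}. The instance is as follows.
\begin{itemize}
\item Type $(h,i,x)$ \textit{owns} one item $(h,i,x,u)$ for each $u\in U^{h-1}$. A type of level $1$ thus owns a single item.
\item The bundle $B(j,i,y)$ contains the items owned by $(j,i,y)$. It also contains every item $(h,i',x,u)$ with $h>j$ for which some route from $(h,x)$ to $(j,y)$ admits $u$.
\item There are $K^{D-h}$ agents of type $(h,i,x)$. Each wants $B(h,i,x)$ and has valuation $K^h/i$.
\end{itemize}
With $Z=K^D|V|$, we have $\SW=Z\cdot DH_R$.

The routes use two standard properties of the curve $g$: short sums determine their terms, and its Cayley graph is an expander.

\begin{lem}\label{l:unique}
All routes from $(h,x)$ to $(j,y)$ have the same sequence of labels.
\end{lem}
\begin{proof}
A route gives $y-x=\sum_{j<\ell\le h}\bigl(g(\alpha_\ell)+a_\ell\,\mathbf e_{D+\ell}\bigr)$ for some $\alpha_\ell\in\F_q$. The first $D$ coordinates of $y-x$ are the first $D$ power sums of these $h-j<D$ field elements. As $q>D$, Newton's identities determine the multiset of the $\alpha_\ell$, and hence $\sum_\ell g(\alpha_\ell)$. Coordinate $D+\ell$ then determines $a_\ell$ modulo $q$, and $q>s$. \qed
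\end{proof}

\begin{lem}\label{l:expand}
Let $X\subseteq V$ have density at least $\gamma$, let $\mathcal A$ be a set of at most $K$ labels, and let $2\le h\le D$. The set of $x$ such that $\Gamma_{h,a}(x)$ meets $X$ for every $a\in\mathcal A$ has density at least $1-\gamma$.
\end{lem}
\begin{proof}
Let $\sigma$ be the density of $X$. Fix $a$, and let $G(x)$ be the fraction of $\alpha\in\F_q$ with $x+g(\alpha)+a\,\mathbf e_{D+h}\in X$. The mean of $G$ is $\sigma$. For $0\ne\xi\in V$, the polynomial $\xi\cdot g(\alpha)$ has degree between $1$ and $2D<q$. By Fact~\ref{f:weil}, each nontrivial Fourier coefficient of $G$ is at most $2D/\sqrt q$ times the corresponding coefficient of the indicator of $X$, in absolute value.

By Parseval's identity the variance of $G$ is at most $4D^2\sigma/q$. By Chebyshev's inequality, $G$ vanishes on a set of density at most $4D^2/(q\sigma)\le\gamma/K$. A union bound over $\mathcal A$ finishes the proof. \qed
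\end{proof}

\subsection{Satisfiable Formulas}

\begin{lem}\label{l:step}
Suppose that the sets $A_a$, $a\in\mathcal A$, cover $U$. Let $(j,i,y)$ be a type with $j\ge2$. For each $a\in\mathcal A$ choose any $y_a\in\Gamma_{j,a}(y)$ and any $i_a\in[R]$. Then $B(j,i,y)\subseteq\bigcup_{a\in\mathcal A}B(j-1,i_a,y_a)$.
\end{lem}
\begin{proof}
Let $(h,i',x,u)\in B(j,i,y)$. Some route from $(h,x)$ to $(j,y)$ admits $u$; if $h=j$ it is the route with no steps. Choose $a\in\mathcal A$ with $u_j\in A_a$, and extend the route to $(j-1,y_a)$ with label $a$. The longer route admits $u$ as well. \qed
\end{proof}

\begin{lem}\label{l:sat}
If $\varphi$ is satisfiable, then $\OPT\le Z\,(D+\ln R+2)$.
\end{lem}
\begin{proof}
Let $\mathcal A$ be the set of labels of a cover of $U$ of size at most $K$, and fix a multi envy free allocation/pricing. Call a type \textit{sold} if one of its agents wins. The winners of a sold type $(h,i,x)$ have the same bundle, so they pay the same price. We call this price divided by $K^h$ the \textit{rate} of the type. It is at most $1/i$. The revenue is at most $K^D$ times the sum of the rates of all sold types.

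Let $r_h(x)$ be the least rate of a sold type $(h,i,x)$, or $\infty$ if there is none. Let $t_h$ be the least $t\in[1/R,\infty]$ for which $\{x:r_h(x)\le t\}$ has density at least $\gamma$. Define
\[
\kappa_1=1,\qquad\kappa_{h+1}=\min\{\kappa_h,t_h\},
\]
so that $1=\kappa_1\ge\dots\ge\kappa_{D+1}\ge1/R$. For a fixed level $h$, we claim that each of the following statements fails only on a set of points $x$ of density at most $\gamma$.
\begin{itemize}
\item[(a)] If $t_h>1/R$, every sold type $(h,i,x)$ has rate at least $t_h$.
\item[(b)] Every sold type $(h,i,x)$ has rate at most $\kappa_h$.
\end{itemize}

Statement (a) follows from the minimality of $t_h$. Statement (b) always holds if $\kappa_h=1$. Otherwise $\kappa_h=t_j<1$ for some $j<h$. Put $X_j=\{x:r_j(x)\le t_j\}$, and for $\ell=j+1,\dots,h$ put
\[
X_\ell=\{x:\ \Gamma_{\ell,a}(x)\cap X_{\ell-1}\ne\emptyset\text{ for all }a\in\mathcal A\}.
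\]
By Lemma~\ref{l:expand} and induction, each $X_\ell$ with $\ell>j$ has density at least $1-\gamma\ge\gamma$.

Every point of $X_j$ carries a sold type of level $j$ with price at most $t_jK^j$. By Lemma~\ref{l:step}, every bundle $B(j+1,i,x)$ with $x\in X_{j+1}$ is covered by the bundles of at most $K$ such types. Applying that lemma repeatedly, every $B(h,i,x)$ with $x\in X_h$ is covered by the bundles of at most $K^{h-j}$ such types. The types on the intermediate levels need not be sold. This cover costs at most $t_jK^h$, which proves (b) for $x\in X_h$.

Suppose that $x$ satisfies (a) and (b). If $t_h>\kappa_h$, then no type $(h,i,x)$ is sold. If $t_h\le\kappa_h$, then $\kappa_{h+1}=t_h$, and every sold type $(h,i,x)$ has $i\le1/t_h$. Indeed, either $t_h=1/R$, or the rate lies between $t_h$ and $1/i$. The rates at $x$ then sum to at most
\[
\sum_{1\le i\le1/t_h}\min\{\kappa_h,1/i\}\le\int_0^{1/t_h}\min\{\kappa_h,1/z\}\,dz=1+\ln\frac{\kappa_h}{\kappa_{h+1}}.
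\]
The last expression is thus an upper bound in both cases. At the remaining points, of density at most $2\gamma$, the rates sum to at most $H_R\le R$. The revenue is therefore at most
\[
Z\sum_{h=1}^D\Bigl(1+\ln\frac{\kappa_h}{\kappa_{h+1}}+2\gamma R\Bigr)\le Z\,(D+\ln R+2),
\]
since the logarithms telescope and $\gamma RD=1$. \qed
\end{proof}

\subsection{Unsatisfiable Formulas}

Throughout this subsection $\varphi$ is unsatisfiable. Put $L=\ln|U|$ and $\theta=1/(1-3\delta)$, and assume $L\ge1/\delta$.

A cover may mix bundles from several levels, and our bound on its cost loses a factor $\theta$ per level. We need $\theta$ close to $1$. This is where the tight constant in Fact~\ref{f:hard} is used.

\begin{lem}\label{l:spread}
For any collection of at most $\delta KL$ of the sets $A_a$, there is a probability distribution $\mu$ on the part of $U$ that they leave uncovered such that $\mu(A_a)\le\theta/K$ for all $a\in[s]$.
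\end{lem}
\begin{proof}
Every cover of the uncovered part $U'$ uses more than $(1-2\delta)KL$ sets. In particular $U'$ is nonempty. If some element of $U'$ lies in no set, put all the mass on it. Otherwise Fact~\ref{f:cover}, with unit costs and $H_{|U|}\le1+L$, gives $y\ge0$ on $U'$ with $y(A_a\cap U')\le1$ for all $a$ and
\[
y(U')\ge\frac{(1-2\delta)KL}{1+L}\ge(1-2\delta)(1-\delta)K\ge K/\theta.
\]
Take $\mu=y/y(U')$. \qed
\end{proof}

For $1\le t\le r$, a \textit{box of depth $t$} in $U^r$ is given by labels $a_1,\dots,a_t$. It covers the set $A_{a_1}\times\dots\times A_{a_t}\times U^{r-t}$ and has \textit{weight} $K^{-t}$. The next proof adapts the usual averaging argument for covers of products (see \cite{Lov}) to boxes of different depths.

\begin{lem}\label{l:box}
For $r\ge1$, a family of boxes of total weight at most $\delta L\theta^{1-r}$ does not cover $U^r$.
\end{lem}
\begin{proof}
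We use induction on $r$. Let $w$ be the total weight. As $w\le\delta L$, at most $\delta KL$ boxes have depth $1$. Apply Lemma~\ref{l:spread} to their sets and draw $u$ from $\mu$. If $r=1$, then $u$ is uncovered.

If $r>1$, every box that meets $\{u\}\times U^{r-1}$ has depth at least $2$ and satisfies $u\in A_{a_1}$. Deleting its first label gives a box in $U^{r-1}$ with $K$ times the weight. The expected total weight of these new boxes is at most $K\cdot(\theta/K)\cdot w\le\delta L\theta^{2-r}$. Fix $u$ in the support of $\mu$ for which this bound holds. By induction the new boxes miss some $u'\in U^{r-1}$. Then $(u,u')$ is uncovered. \qed
\end{proof}

\begin{lem}\label{l:unsat}
If $\varphi$ is unsatisfiable, $L\ge1/\delta$ and $R\le\delta L\theta^{-D}$, then $\OPT=\SW$.
\end{lem}
\begin{proof}
Serve every agent at her valuation. Let $C$ be a set of agents whose bundles cover $B(h,i,x)$. We show that they pay at least $K^h/i$ in total. This is clear if $C$ contains an agent of type $(h,i,x)$, so suppose that it does not.

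The items owned by $(h,i,x)$ belong to no bundle of another type of level $h$ or higher. Hence $h\ge2$, and these items are covered by agents of lower levels. Identify the items with $U^{h-1}$. By Lemma~\ref{l:unique}, a bundle $B(j,i',y)$ with $j<h$ either misses them or meets them in a single box of depth $h-j$. An agent with this bundle pays $K^j/i'$, which is at least $K^h/R$ times the weight of the box.

By Lemma~\ref{l:box} the boxes have total weight above $\delta L\theta^{2-h}\ge R$. So the agents of $C$ pay more than $K^h$. \qed
\end{proof}

\subsection{Choice of Parameters}\label{sec:param}

\begin{proof}[of Lemma~\ref{l:reduction}]
Take $\delta=\epsilon^2/100$ and $D=\lceil7k/\epsilon\rceil\le8k/\epsilon$. Let $R$ be an integer between $L^{1-\epsilon/2}$ and $2L^{1-\epsilon/2}$, where $L=\ln|U|$. Since $|U|\ge N$, we have $k\le(1-\epsilon)\ln L$.

We have $\ln\theta\le3\delta/(1-3\delta)\le\epsilon^2/32$, and therefore $\theta^D\le\exp(\epsilon k/4)\le L^{\epsilon/4}$. For large $N$ this gives $R\le\delta L^{1-\epsilon/4}\le\delta L\theta^{-D}$, and also $L\ge1/\delta$. If $\varphi$ is unsatisfiable, Lemma~\ref{l:unsat} shows that $\OPT=\SW$.

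Next, $H_R>\ln R\ge(1-\epsilon/2)\ln L\ge(1+\epsilon/2)k\ge2$. If $\varphi$ is satisfiable, Lemma~\ref{l:sat} gives
\[
\frac{\OPT}{\SW}\le\frac{D+\ln R+2}{DH_R}\le\frac1{H_R}+\frac2D\le\frac1k\Bigl(1-\frac\epsilon3+\frac{2\epsilon}7\Bigr)<\frac1k.
\]

Finally, $|U|$, $s$, $K$ and $q$ are bounded by a polynomial in $N$ that depends only on $\epsilon$. There are $DRq^{2D}$ types. Each has at most $K^D$ agents and owns at most $|U|^D$ items, and at most $(qs)^D$ routes start at any $(h,x)$. So the instance can be written down in time $N^{O(D)}\le N^{C_0k}$. It has at least $|U|\ge N$ items. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Suppose that a verifier has loss at most $k$ on the instances of Lemma~\ref{l:reduction}. Given $\varphi$, build the instance and guess an allocation/pricing and a certificate. Accept if the verifier accepts and the revenue is at least $\SW/k$. If $\varphi$ is unsatisfiable, then $\OPT=\SW$ and some guess is accepted. If $\varphi$ is satisfiable, no multi envy free allocation/pricing has this much revenue, so no guess is accepted. We obtain a nondeterministic algorithm for unsatisfiability, and it remains to bound its running time.

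For the first statement, take $\epsilon=1/2$ and a constant $k$. The algorithm runs in polynomial time.

For the second, we may assume that $\epsilon$ is rational. Apply Lemma~\ref{l:reduction} with $\epsilon/2$ and $k=\lfloor(1-\epsilon/2)\ln\ln N\rfloor$. As $n\le N^{C_0k}$, for large $N$ we have
\[
(1-\epsilon)\ln\ln n\le(1-\epsilon)\bigl(\ln\ln N+\ln(C_0k)\bigr)\le k.
\]
So the verifier has loss at most $k$ on these instances, and the algorithm runs in time $N^{O(\log\log N)}$.

For the third, take $\epsilon=1/2$ and $\eta=\beta/(2C_0)$. Since $m\le N^{C_0k}$, we have $m^{\eta/k}\le N^{\beta/2}$. The algorithm runs in time $2^{O(N^{\beta/2})}$, contrary to the assumption. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBM} M.-F. Balcan, A. Blum, and Y. Mansour. Item pricing for revenue maximization. In \textit{EC}, 2008.

\bibitem{BR} K. Bhawalkar and T. Roughgarden. Welfare guarantees for combinatorial auctions with item bidding. In \textit{SODA}, 2011.

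\bibitem{BP} S. Br\^anzei and A. D. Procaccia. Verifiably truthful mechanisms. In \textit{ITCS}, 2015.

\bibitem{CDKT} S. Chawla, S. Deep, P. Koutris, and Y. Teng. Revenue maximization for query pricing. \textit{PVLDB}, 13(1):1--14, 2019.

\bibitem{CTT} S. Chawla, Y. Teng, and C. Tzamos. Buy-many mechanisms are not much better than item pricing. In \textit{EC}, 2019. arXiv:1902.10315.

\bibitem{CS} M. Cheung and C. Swamy. Approximation algorithms for single-minded envy-free profit-maximization problems with limited supply. In \textit{FOCS}, 2008.

\bibitem{Chv} V. Chv\'atal. A greedy heuristic for the set-covering problem. \textit{Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem{DS} I. Dinur and D. Steurer. Analytical approach to parallel repetition. In \textit{STOC}, 2014.

\bibitem{Dob} S. Dobzinski. Two randomized mechanisms for combinatorial auctions. In \textit{APPROX}, 2007.

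\bibitem{Fei} U. Feige. A threshold of $\ln n$ for approximating set cover. \textit{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{FW} A. Fiat and A. Wingarten. Envy, multi envy, and revenue maximization. In \textit{WINE}, 2009. arXiv:0909.4569.

\bibitem{Gur} V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry. On profit-maximizing envy-free pricing. In \textit{SODA}, 2005.

\bibitem{Lov} L. Lov\'asz. On the ratio of optimal integral and fractional covers. \textit{Discrete Mathematics}, 13:383--390, 1975.

\bibitem{Mos} D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. \textit{Theory of Computing}, 11:221--235, 2015.

\bibitem{Weil} A. Weil. On some exponential sums. \textit{Proceedings of the National Academy of Sciences}, 34:204--207, 1948.

\bibitem{Wu} Y. Wu, Z. Jin, Y. Fu, J. Liu, and K. Ren. Arbitrage-free data pricing. arXiv:2606.10451, 2026.

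\end{thebibliography}

\end{document}
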